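# Reciprocity and the Persistence of Higher Order Assortativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assortativity on paths of length two or more has been proposed as a measure of unequal diffusion, and its excess over block model predictions has been attributed to brokerage. We ask what it measures when ties are reciprocated. For sparse block models with degree heterogeneity, brokerage and reciprocity, we find its limit at every path length, with a sharp error exponent for lengths up to nearly $2\log n/\log\log n$. The limit has three phases: it decays at an exponential rate that depends on the group structure, decays at a rate that does not, or never decays. An arbitrarily small fraction of hubs can produce the last phase, even when groups play no role in tie formation. Reciprocity alone reproduces the main reported signatures of brokerage, although it leaves the law of an independent cascade exactly unchanged. We also give a test for brokerage that is valid at bounded average degree under unknown reciprocity.

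## 1 Introduction

News of a job or an investment often arrives second or third hand. Whether two groups have equal access to it therefore depends on the paths between them. Jahani, Eckles and Pentland (2022) quantify this through *higher order assortativity*, the assortativity between the two ends of paths of length $k$.

In 56 school networks, they find that the degree-corrected stochastic block model (DCSBM) underestimates this quantity. The relative shortfall is larger at length 3 than at length 2, and larger when homophily is weak. They attribute it to brokerage, the concentration of cross-group ties on a few nodes. A model with brokerage matches length 2 and removes most of the error at length 3.

Their paths cannot reuse a directed edge, but they can go from a student to a friend and back when the nomination is mutual. Such a path always ends in the group where it began. Mutual nominations are common in friendship data, yet they are vanishingly rare in sparse models with independent directed edges. What, then, does higher order assortativity measure in a network with reciprocity?

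At length 2 the effect is an additive term. On longer paths, round trips nest inside one another and can change the behavior entirely. Consider a two-group block model with mean degree $c>1$, edge assortativity $\lambda>0$, and a fraction $\rho$ of edges reciprocated. Without reciprocity, assortativity at length $k$ is $\lambda^k$. We show that once $\lambda<\sqrt{\rho/c}$, its exponential decay rate no longer depends on $\lambda$. With heterogeneous degrees there is a second threshold, past which it does not decay at all.

Section 2 reviews earlier work. In Section 3 we introduce the model, compute assortativity at all lengths (Theorem 1) and derive its phases (Theorem 2). Section 4 shows how the two fitted models behave on networks with reciprocity and no brokerage. Section 5 gives a test that separates the two mechanisms.

Our results are theoretical. We have not reanalyzed the school networks and do not claim that they lack brokerage.

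## 2 Background

### 2.1 Assortativity on Longer Paths

Let $P$ be a nonnegative matrix indexed by groups, and let $e$ be $P$ normalized to sum to one. With dots denoting sums, the assortativity of $P$ (Newman, 2003) is

$$\mathcal R(P)=\frac{\sum_a e_{aa}-\sum_a e_{a\cdot}e_{\cdot a}}{1-\sum_a e_{a\cdot}e_{\cdot a}} .$$

Following Jahani et al. (2022), a *path* is a directed walk that uses no directed edge twice. If $P^{(k)}_{ab}$ counts the paths of length $k$ from group $a$ to group $b$ in a network on $n$ nodes, its assortativity of order $k$ is $r_n^{(k)}=\mathcal R(P^{(k)})$.

### 2.2 Block Models and Brokerage

Write $g_i$ for the group of node $i$ and $m_{ab}$ for the number of edges from $a$ to $b$. Let $d^{\rm out}_{i,b}$ and $d^{\rm in}_{i,b}$ be the degrees of $i$ to and from group $b$, with totals $d_i^{\rm out}$ and $d_i^{\rm in}$. The directed DCSBM (Karrer and Newman, 2011) and the brokerage model both have independent Poisson edge counts. Their fitted means are

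$$\hat A^{\rm DC}_{ij}=\frac{d_i^{\rm out}d_j^{\rm in}\,m_{g_ig_j}}{m_{g_i\cdot}\,m_{\cdot g_j}},\qquad \hat A^{\rm B}_{ij}=\frac{d^{\rm out}_{i,g_j}\,d^{\rm in}_{j,g_i}}{m_{g_ig_j}}. \tag{1}$$

The second is a directed form of the popularity adjusted block model of Sengupta and Chen (2018). Altenburger and Ugander (2018) showed that this kind of heterogeneity makes friends of friends similar. Block models with reciprocity go back to Holland, Laskey and Leinhardt (1983). To our knowledge, their higher order assortativity has not been computed.

### 2.3 Walks on Trees

Walks that cross every edge of a tree once in each direction underlie the semicircle law (Wigner, 1955). They govern the spectra of block models with large degrees (Nadakuditi and Newman, 2012; Zhang, Nadakuditi and Newman, 2014). At bounded degree, walks with more repetitions also contribute and those spectral formulas need corrections (Enriquez and Ménard, 2016; Hainzl and de Panafieu, 2024).

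Our starting observation is that forbidding repeated directed edges removes exactly these corrections. The large-degree calculation thus becomes exact for path counts at any fixed mean degree. The fixed point equation in Proposition 2 is, after a change of variables, equation (27) of Zhang et al. (2014). Our two thresholds are counterparts of the outlier transition in that work and of the hub localization transition of Martin, Zhang and Newman (2014).

## 3 Model

### 3.1 Preliminary

**Shapes:** The *shape* of a path is its sequence of nodes, relabeled in order of first appearance. It is a *tree shape* if its underlying simple undirected graph is a tree.

**Spines:** In a tree shape, the *spine* is the unique route from the first node to the last. An edge is crossed an odd number of times exactly when it lies on the spine. So the $\ell$ spine edges are crossed once, the other $J$ edges are crossed once in each direction, and the length is $k=\ell+2J$.

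**Notation:** All model parameters are fixed as $n\to\infty$. The letter $C$ denotes positive constants that depend only on these parameters. We write "whp" for "with probability tending to one".

### 3.2 Setup

Each node independently receives a *type* $x_i$ from a positive distribution $\pi$ on a finite set. The type determines the group, $g_i=g(x_i)$, and there are at least two groups. Each node also receives an independent *activity* $\theta_i$, which has mean 1 and takes finitely many positive values. Put $\mu_d=\mathbb E\theta^d$.

Let $W$ be a positive symmetric matrix with $\sum_{x'}W(x,x')\pi_{x'}=1$ for all $x$. For $c>0$, set

$$p_{ij}=c\,\theta_i\theta_j W(x_i,x_j)/n .$$

Given these attributes, distinct pairs of nodes are independent and there are no loops. The pair $\{i,j\}$ is joined in both directions with probability $\rho p_{ij}$. Each of the two one-way configurations has probability $(1-\rho)p_{ij}$. The adjacency matrix $A$ therefore has $A_{ij}=1$ with probability $p_{ij}$, whatever the *reciprocity* $\rho\in[0,1]$. We abbreviate

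$$\varepsilon=\rho/c,\qquad \delta=\varepsilon/\mu_2 .$$

Let $(X_\ell)$ be the stationary reversible Markov chain with transitions $Q_{xx'}=W(x,x')\pi_{x'}$. Let $h(x)$ be the distribution of $g(X_1)$ given $X_0=x$, which is the expected group composition of the neighbors of a node of type $x$. The network has **brokerage** if $h$ varies within some group. When types equal groups, the edge probabilities are those of a DCSBM. When each group-by-group block of $W$ has rank one, they are those of the brokerage model.

Define $e^{(\ell)}_{ab}=\mathbb P(g(X_0)=a,\ g(X_\ell)=b)$ and $\bar r_\ell=\mathcal R(e^{(\ell)})$. If $f_a$ is the centered indicator of group $a$, the spectral theorem in $L^2(\pi)$ gives

$$\bar r_\ell=\frac{\sum_a\langle f_a,Q^\ell f_a\rangle}{\sum_a\|f_a\|^2}=\int \xi^\ell\,d\nu(\xi)$$

for a finitely supported probability measure $\nu$ on $(-1,1)$. Let $\Lambda$ be the largest absolute value in its support. In a two-group DCSBM with edge assortativity $\lambda$, we have $\bar r_\ell=\lambda^\ell$ and $\Lambda=|\lambda|$.

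### 3.3 Diffusion Under Reciprocity

In an independent cascade, a seed set $I_0$ is chosen using only the node attributes. Each newly informed node has one chance, with success probability $\tau$, to inform each uninformed out-neighbor. Let $I_t$ be the set of nodes first informed at step $t$. The next statement is an instance of a classical percolation argument (see McDiarmid, 1980).

**Proposition 1.** *Given the node attributes, the law of $(I_0,I_1,\dots)$ does not depend on $\rho$.*

*Proof.* At step $t$, reveal $A_{ij}$ only for $i\in I_t$ and uninformed $j$. No unordered pair is examined twice. Given the past, each uninformed $j$ therefore joins $I_{t+1}$ independently with probability $1-\prod_{i\in I_t}(1-\tau p_{ij})$. ∎

None of the effects of $\rho$ found below, then, reflects a change in who is informed or when.

### 3.4 Frequency of Paths

Give a tree shape $S$ the weight $w(S)=\varepsilon^{J}\prod_{u}\mu_{\deg u}$, where the product runs over the nodes of its tree. Let $N_{ab}(S)$ count the paths of shape $S$ from group $a$ to group $b$. Let $N_k^{\rm cyc}$ count the paths of length $k$ whose shape is not a tree shape. Fix $0<\alpha<2$ and put $K_n=\alpha\log n/\log\log n$.

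**Lemma 1.** *Uniformly over $1\le k\le K_n$, with $S$ ranging over tree shapes of length $k$,*

$$\mathbb E\Big[N_k^{\rm cyc}+\sum_{S}\sum_{a,b}\big|N_{ab}(S)-nc^k w(S)\,e^{(\ell(S))}_{ab}\big|\Big]\le n^{1/2+\alpha/4+o(1)} .$$

The proof is in Appendix A.1. Define $Z_k(\xi)=\sum_S w(S)\xi^{\ell(S)}$, summing over the same shapes, and set $Z_0=1$.

**Theorem 1.** *Let*

$$r^{(k)}=\frac{\sum_S w(S)\,\bar r_{\ell(S)}}{\sum_S w(S)}=\int\frac{Z_k(\xi)}{Z_k(1)}\,d\nu(\xi). \tag{2}$$

*For every $\eta>0$, whp*

$$\max_{1\le k\le K_n}\big|r_n^{(k)}-r^{(k)}\big|\le n^{-(2-\alpha)/4+\eta}.$$

*The exponent is sharp. With $\rho>0$, two equally likely groups and $W\equiv1$, the statement is false if $+\eta$ is replaced by $-\eta$.*

*Proof.* The shape with distinct nodes gives $Z_k(1)\ge\mu_2^{k-1}\ge1$, and $c^k=n^{o(1)}$. Sum Lemma 1 over $k$ and apply Markov's inequality. Whp, for every $k\le K_n$, the normalized matrix $P^{(k)}$ is within $n^{-(2-\alpha)/4+\eta/2}$ of $\sum_S w(S)e^{(\ell(S))}/Z_k(1)$.

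Both margins of every $e^{(\ell)}$ equal the vector of group shares. On matrices with these margins, $\mathcal R$ is affine with a fixed positive denominator, so it is also uniformly Lipschitz near them. This gives the bound. Sharpness is proved in Appendix A.2. ∎

A path of length $k$ thus reports the assortativity at the length of its spine. When $\rho=0$ the spine is the whole path and $r^{(k)}=\bar r_k$. To evaluate (2) in general, let

$$\phi(y)=\mathbb E\frac{\theta}{1-\theta y}=\sum_{b\ge0}\mu_{b+1}y^b,\qquad \psi(y)=\mathbb E\frac{\theta^2}{1-\theta y}=\sum_{b\ge0}\mu_{b+2}y^b .$$

**Proposition 2.** *Let $y=y(z)$ be the power series that solves $y=\varepsilon z^2\phi(y)$. Then*

$$\sum_{k\ge0}Z_k(\xi)z^k=1+y\phi(y)+\frac{\xi z\,\phi(y)^2}{1-\xi z\,\psi(y)} . \tag{3}$$

*Proof.* A tree shape is a spine with an ordered list of round trips at each spine node. A round trip consists of a step to a new node, an ordered list of round trips from that node, and a step back. If this list has $b$ entries, the new node has degree $b+1$. The generating function of a round trip therefore satisfies $y=\varepsilon z^2\sum_b\mu_{b+1}y^b$.

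A spine node incident to zero, one or two spine edges contributes $1+y\phi$, $\phi$ or $\psi$, respectively. Spines of length $\ell\ge1$ thus contribute $(\xi z)^\ell\phi^2\psi^{\ell-1}$. Summing over $\ell$ gives (3). ∎

*Remark 1.* The first cases are $r^{(1)}=\bar r_1$ and

$$r^{(2)}=\frac{\bar r_2+\delta}{1+\delta},\qquad r^{(3)}=\frac{\bar r_3+2\delta\,\bar r_1}{1+2\delta}. \tag{4}$$

*Remark 2.* Tree shapes correspond to ballot sequences of forward and backward steps. If $\theta\equiv1$, this gives

$$Z_k(\xi)=\sum_{J\le k/2}\left[\binom kJ-\binom k{J-1}\right]\varepsilon^J\xi^{k-2J}.$$

### 3.5 Asymptotic Behavior on Long Paths

Assume $\rho>0$, and let $H$ be the largest value of $\theta$. The function

$$\phi(y)-y\phi'(y)=\mathbb E\,\frac{\theta(1-2\theta y)}{(1-\theta y)^2} \tag{5}$$

decreases strictly from $1$ to $-\infty$ on $[0,1/H)$. Let $y_*$ be its root, and define

$$z_*=\frac1{\sqrt{\varepsilon\phi'(y_*)}},\qquad \lambda_c=\frac{1}{z_*\psi(y_*)} .$$

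For $\xi>\lambda_c$, let $z_\xi$ be the solution of $\xi z\,\psi(y(z))=1$ in $(0,z_*)$. None of these quantities involves the groups.

**Theorem 2.** *As $k\to\infty$ through even integers:*

*(a) If $\lambda_c<\Lambda$, then $r^{(k)}\sim C\,(z_1/z_\Lambda)^k$, where $\Lambda<z_1/z_\Lambda<1$.*

*(b) If $\Lambda<\lambda_c<1$, then $r^{(k)}\sim C\,k^{-3/2}(z_1/z_*)^k$. The exponential rate depends on neither homophily nor brokerage. At $\Lambda=\lambda_c$, the power $-3/2$ becomes $-1/2$.*

*(c) If $\lambda_c=1$, then $r^{(k)}\sim C/k$. If $\lambda_c>1$, then*

$$r^{(k)}\to\frac{\sum_{\ell\ \rm even}V_\ell\,\bar r_\ell}{\sum_{\ell\ \rm even}V_\ell}>0,$$

*where $V_0=2\phi(y_*)$ and $V_\ell=z_*^\ell\,(\phi^2\psi^{\ell-1})'(y_*)$ for $\ell\ge1$.*

*For a two-group DCSBM with $\lambda>0$, the same statements hold along odd $k$, with the sums taken over odd $\ell$. In all cases $\lambda_c\ge\sqrt\delta$, with equality exactly when $\theta$ is constant.*

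*Proof.* Regard $y$ as a function of $u=z^2$. The series $\phi$ has positive coefficients, and $y\phi'=\phi$ has the root $y_*$ inside its disc of convergence. Under these conditions, Theorem VI.6 of Flajolet and Sedgewick (2009) states that $y$ has radius of convergence $u_*=z_*^2$. It also states that $y$ continues analytically to a $\Delta$-domain, a slightly larger disc with a sector at $u_*$ removed, where

$$y=y_*-\gamma\sqrt{1-u/u_*}+O(|1-u/u_*|),\qquad \gamma>0 .$$

By their Theorem VI.4, such expansions in a $\Delta$-domain transfer term by term to the coefficients.

Since $|y|\le y_*<1/H$ for $|u|\le u_*$, the functions $\phi(y)$ and $\psi(y)$ are analytic in a possibly smaller $\Delta$-domain. The even part of (3) is

$$F(u,y)=1+y\phi+\frac{\xi^2u\,\phi^2\psi}{1-\xi^2u\,\psi^2}.$$

The series $B(u)=u\psi(y(u))^2$ has positive coefficients in every positive degree, and $B(u_*)=\lambda_c^{-2}$. In particular, $|B(u)|<B(|u|)$ at points of the closed disc off the nonnegative axis. There are three cases for even $k$.

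- If $|\xi|>\lambda_c$, the only singularity in $|u|\le z_{|\xi|}^2$ is a simple pole at $z_{|\xi|}^2$. Hence $Z_k(\xi)\sim Cz_{|\xi|}^{-k}$.
- If $|\xi|=\lambda_c$, the denominator vanishes in the closed disc only at $u_*$. There it is asymptotic to a positive multiple of $\sqrt{1-u/u_*}$. Hence $Z_k(\xi)\sim Ck^{-1/2}z_*^{-k}$.
- If $|\xi|<\lambda_c$, the denominator has no zero in the closed disc. The leading singular term is $-\gamma\,\partial_yF(u_*,y_*)\sqrt{1-u/u_*}$, and $\partial_yF(u_*,y_*)=\sum_{\ell\text{ even}}V_\ell\xi^\ell>0$. Hence $Z_k(\xi)\sim Ck^{-3/2}z_*^{-k}\sum_{\ell\text{ even}}V_\ell\xi^\ell$, with $C$ independent of $\xi$.

Apply these estimates in (2), to $\xi=1$ and to the finitely many atoms of $\nu$. All leading constants are positive, so nothing cancels and the stated asymptotics follow. In (a) we have $z_1<z_\Lambda$, and so $z_1/z_\Lambda=\Lambda\,\psi(y(z_\Lambda))/\psi(y(z_1))>\Lambda$.

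The odd part of (3), divided by $z$, is $\xi\phi^2/(1-\xi^2u\psi^2)$. The same three cases apply to it when $\xi>0$.

Finally, $\phi'=\mathbb E[\theta^2/(1-\theta y)^2]$, so Cauchy–Schwarz gives $\psi(y_*)^2\le\mu_2\phi'(y_*)$, with equality exactly when $\theta$ is constant. This is the inequality $\lambda_c^2\ge\delta$. ∎

*Remark 3.* For even $k\le K_n$ we have $r^{(k)}\ge n^{-o(1)}$, while the error in Theorem 1 is polynomially small. Theorem 2 therefore holds in probability for the observed $r_n^{(k)}$ along any even $k\to\infty$ with $k\le K_n$.

*Remark 4.* If $\theta\equiv1$, then $y_*=1/2$, $\lambda_c=\sqrt{\rho/c}$ and $1/z_\xi=\xi+\varepsilon/\xi$. The rates in (a) and (b) are

$$\frac{\Lambda+\varepsilon/\Lambda}{1+\varepsilon}\qquad\text{and}\qquad\frac{2\sqrt\varepsilon}{1+\varepsilon}.$$

For the two-group block model with $\rho=1$, the boundary between them is the Kesten–Stigum threshold $c\lambda^2=1$.

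With constant activity, a positive limit requires $c<\rho$ and hence a very sparse network. A few hubs remove this restriction.

**Corollary 1.** *Fix any $c>0$, $\rho>0$ and $H>\max(2,\,1+c/\rho)$. Let $\theta=H$ with probability $\omega$, and $\theta=(1-\omega H)/(1-\omega)$ otherwise. Then $\lambda_c^2\to\varepsilon(H-1)>1$ as $\omega\to0$. For all sufficiently small $\omega>0$, assortativity on even paths therefore has a positive limit, even if $W\equiv1$. If $\omega\to0$ and then $H\to\infty$, this limit tends to $\bar r_2$.*

*Proof.* For fixed $y<1/H$, expression (5) tends to $(1-2y)/(1-y)^2>0$. Hence $y_*\to1/H$. At $y_*$, the hub term in (5) must cancel the other term, which stays bounded. It follows that $\omega/(1-Hy_*)^2=O(1)$, and so $\omega/(1-Hy_*)\to0$. Thus $\phi(y_*)$ and $\psi(y_*)$ both tend to $H/(H-1)$, and

$$\lambda_c^2=\frac{\varepsilon\,\phi(y_*)}{y_*\psi(y_*)^2}\to\varepsilon(H-1).$$

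At $y_*$ we have $\phi'/\phi\to H$. Differentiating $\phi=1+y\psi$ gives $\psi'/\psi\to H(H-1)$. For $\ell\ge2$, therefore,

$$\frac{V_\ell}{V_0}\to\frac H2\,\big[2+(\ell-1)(H-1)\big]\,\big(\varepsilon(H-1)\big)^{-\ell/2},$$

and these ratios are dominated by a geometric sequence. As $H\to\infty$, the term $\ell=2$ diverges while the sum of the other even terms stays bounded. ∎

With large hubs, very long paths thus appear about as assortative as two-step paths between distinct nodes.

## 4 Results for the Fitted Models

We now fit both models in (1) to a network with reciprocity and no brokerage. The factorial moments of a Poisson variable are the powers of its mean. The expected number of paths of length $k$ from group $s$ to group $t$ under a fit is therefore $\sum_{i\in s,\,j\in t}(\hat A^k)_{ij}$. Let $\hat r^{(k)}_{\rm DC}$ and $\hat r^{(k)}_{\rm B}$ be the assortativities of these expected counts. Jahani et al. (2022) show that the brokerage fit reproduces $P^{(2)}$ on every network without loops, so $\hat r^{(2)}_{\rm B}=r_n^{(2)}$.

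**Proposition 3.** *Suppose types equal groups. For any number of groups and fixed $k$, in probability,*

$$\hat r^{(k)}_{\rm DC}\to\bar r_k,\qquad \hat r^{(3)}_{\rm B}\to\frac{\bar r_3+(2\delta+\delta^2)\bar r_1}{(1+\delta)^2}.$$

*At length 3, the limiting absolute error of the brokerage fit is that of the DCSBM multiplied by $\delta/[2(1+\delta)^2]\le1/8$.*

*Proof.* Let $T_{sab}=\sum_{i\in a}d^{\rm in}_{i,s}d^{\rm out}_{i,b}$ count the paths through groups $s,a,b$. By the variance bound in Appendix A.1,

$$\frac{m_{ab}}n\to c\,\pi_aQ_{ab},\qquad \frac{T_{sab}}n\to c^2\mu_2\,\pi_aQ_{ab}\,(Q_{as}+\delta\,1_{s=b}).$$

The DCSBM path matrix is $m(Dm)^{k-1}$, where $D$ is diagonal with $D_{aa}=\sum_{s,b}T_{sab}/(m_{a\cdot}m_{\cdot a})$. Since $nD_{aa}\to\mu_2(1+\delta)/\pi_a$, the normalized path matrix tends to $e^{(k)}$.

For the brokerage fit at length 3, the $(s,t)$ entry is $\sum_{a,b}T_{sab}T_{abt}/m_{ab}$. After division by $nc^3\mu_2^2$, it tends to

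$$\sum_{a,b}\pi_aQ_{ab}(Q_{as}+\delta1_{s=b})(Q_{bt}+\delta1_{t=a})=e^{(3)}_{st}+(2\delta+\delta^2)e^{(1)}_{st},$$

where we used reversibility. By (4), the limiting errors of the two fits are

$$-\frac{2\delta\,(\bar r_1-\bar r_3)}{1+2\delta}\qquad\text{and}\qquad\frac{\delta^2(\bar r_1-\bar r_3)}{(1+2\delta)(1+\delta)^2}.\qquad∎$$

For two groups with $0<\lambda<1$ and $\rho>0$, the DCSBM ratios of predicted to observed assortativity at lengths 2 and 3 tend to

$$\frac{\lambda^2(1+\delta)}{\lambda^2+\delta}\qquad\text{and}\qquad\frac{\lambda^2(1+2\delta)}{\lambda^2+2\delta}.$$

Both are below one, the second is smaller, and both fall to zero as homophily weakens. The table gives the limiting ratios for the illustrative values $c=8$, $\rho=1/2$ and $\theta\equiv1$.

| $\lambda$ | DCSBM, $k=2$ | DCSBM, $k=3$ | Brokerage, $k=2$ | Brokerage, $k=3$ |
|---|---|---|---|---|
| 0.6 | 0.91 | 0.84 | 1 | 1.005 |
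| 0.3 | 0.63 | 0.47 | 1 | 1.015 |
| 0.1 | 0.15 | 0.08 | 1 | 1.025 |

This is the pattern described in the introduction, obtained with no brokers. By Proposition 1, cascades on this network have exactly the same law as they would with $\rho=0$.

One reported feature is not reproduced. The brokerage fit undershoots racial assortativity at length 3 in the schools, whereas here it slightly overshoots. That residual needs another explanation.

## 5 Model Selection

By Lemma 1, assortativity computed from paths with distinct nodes converges to $\bar r_k$ for every $\rho$. This suggests testing for brokerage with pairs of distinct neighbors. We use an overdispersion statistic in the spirit of Tarone (1979) and Altenburger and Ugander (2018). The related normal limit of Zhang and Amini (2023) requires growing degrees, and Jahani et al. (2022) report that their plug-in likelihood ratio test fails at bounded degree.

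Let $U_{ij}=\max(A_{ij},A_{ji})$, and let $\mathbf u_b$ be the unit vector of group $b$. The pooled neighbor composition of group $a$ is

$$\hat h_a=\frac{\sum_{i\in a}\sum_jU_{ij}\mathbf u_{g_j}}{\sum_{i\in a}\sum_jU_{ij}}.$$

A *wedge* is a center $i$ with an unordered pair $\{j,l\}$ of distinct neighbors in $U$. Its score is the inner product $(\mathbf u_{g_j}-\hat h_{g_i})\cdot(\mathbf u_{g_l}-\hat h_{g_i})$. Let $Y_1$ be the sum of all scores and $Y_2$ the sum of their squares.

**Theorem 3.** *In the model of Section 3.2, for every $c$, $\rho$ and activity law, $Y_1/\sqrt{Y_2}$ converges in distribution to $N(0,1)$ if there is no brokerage. If there is brokerage, $Y_1/\sqrt{nY_2}$ converges in probability to a positive constant.*

*Proof.* Given the attributes, $U$ has independent edges with probabilities $(2-\rho)p_{ij}$. Let $\bar h_a=\mathbb E[h(X_0)\mid g(X_0)=a]$. Edge and wedge counts with prescribed groups have variance $O(n)$ by Appendix A.1. Hence $\hat h-\bar h=O_P(n^{-1/2})$, and in probability

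$$\frac{Y_1}n\to\frac{(2-\rho)^2c^2\mu_2}{2}\,\mathbb E\big\|h(X_0)-\bar h_{g(X_0)}\big\|^2,\qquad \frac{Y_2}n\to\sigma^2$$

for a constant $\sigma^2$. It is positive because wedges with both ends in one group have positive density and positive limiting scores. This proves the second claim.

Now suppose there is no brokerage, and let $Y_1^0,Y_2^0$ use $\bar h$ in place of $\hat h$. The vector $U_{ij}(\mathbf u_{g_j}-\bar h_{g_i})$ has mean zero given all variables that do not involve node $j$. So $Y_1^0$ and the gradient of $Y_1$ at $\bar h$ have mean zero. The gradient is then $O_P(\sqrt n)$, and $Y_1$ is quadratic in $\hat h$ with Hessian $O_P(n)$. It follows that $Y_1-Y_1^0=O_P(1)$.

For the same reason, two wedge terms in $Y_1^0$ are uncorrelated unless both ends of each wedge lie in the other. For distinct wedges this forces their union to contain a cycle, and such pairs contribute $O(1)$ in total. Thus $\operatorname{Var}Y_1^0=\mathbb EY_2^0+O(1)=\sigma^2n+O(1)$.

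A joint cumulant of a fixed number of wedge terms vanishes unless the union of the wedges is connected. A connected union on $v$ nodes has at least $v-1$ edges, so each product of moments in the cumulant is $O(n^{1-v})$. There are $O(n^v)$ such tuples. Every cumulant of $Y_1^0$ is therefore $O(n)$, and the cumulants of $Y_1^0/\sqrt n$ of order three or more tend to zero. The method of moments and Slutsky's theorem complete the proof. ∎

## 6 Conclusion

When ties are reciprocated, assortativity at length $k$ is an average of assortativities at lengths up to $k$. The weights depend only on reciprocity and the degree distribution. On short paths, this averaging imitates brokerage closely enough that the brokerage model removes at least seven eighths of the DCSBM's error at length 3. On long paths, it can erase the influence of group structure on the decay rate, or stop the decay altogether. Since cascades are unaffected, evidence about unequal diffusion is better drawn from paths with distinct nodes.

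We assumed symmetric edge probabilities, a common reciprocity, and activity independent of type. The model has few triangles, and our results do not cover lengths beyond $2\log n/\log\log n$. Both clustering and longer paths remain to be studied.

## References

Altenburger, K. M. and Ugander, J. (2018). Monophily in social networks introduces similarity among friends-of-friends. *Nature Human Behaviour*, 2:284–290.

Enriquez, N. and Ménard, L. (2016). Spectra of large diluted but bushy random graphs. *Random Structures & Algorithms*, 49. arXiv:1310.8216.

Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241.

Hainzl, E.-M. and de Panafieu, É. (2024). Tree walks and the spectrum of random graphs. arXiv:2405.08347.

Holland, P. W., Laskey, K. B., and Leinhardt, S. (1983). Stochastic blockmodels: First steps. *Social Networks*, 5:109–137.

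Jahani, E., Eckles, D., and Pentland, A. (2022). The network structure of unequal diffusion. arXiv:2210.11053.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Physical Review E*, 83:016107.

Martin, T., Zhang, X., and Newman, M. E. J. (2014). Localization and centrality in networks. *Physical Review E*, 90:052808.

McDiarmid, C. (1980). Clutter percolation and random graphs. *Mathematical Programming Study*, 13:17–25.

Nadakuditi, R. R. and Newman, M. E. J. (2012). Graph spectra and the detectability of community structure in networks. *Physical Review Letters*, 108:188701.

Newman, M. E. J. (2003). Mixing patterns in networks. *Physical Review E*, 67:026126.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sengupta, S. and Chen, Y. (2018). A block model for node popularity in networks with community structure. *Journal of the Royal Statistical Society B*, 80:365–386.

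Tarone, R. E. (1979). Testing the goodness of fit of the binomial distribution. *Biometrika*, 66:585–590.

Wigner, E. P. (1955). Characteristic vectors of bordered matrices with infinite dimensions. *Annals of Mathematics*, 62:548–564.

Zhang, L. and Amini, A. A. (2023). Adjusted chi-square test for degree-corrected block models. *Annals of Statistics*, 51. arXiv:2012.15047.

Zhang, X., Nadakuditi, R. R., and Newman, M. E. J. (2014). Spectra of random graphs with community structure and arbitrary degrees. *Physical Review E*, 89:042816.

## Appendix

### A.1 Concentration of Path Counts

We prove Lemma 1. Given the attributes, each pair is linked with probability at most $C/n$. Throughout, $C^k=n^{o(1)}$.

**Shapes with cycles.** We encode steps in the manner of Füredi and Komlós (1981). A step either discovers a new node, returns to the node from which the current node was discovered, or does neither.

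Suppose the underlying graph has $v$ nodes and $v-1+q$ edges. A discovery edge cannot be used again in its forward direction. Steps of the third kind therefore lie on the other $q$ edges, and there are at most $2q$ of them. The shape is determined by the kinds of its steps and the destinations of these exceptional steps, so there are at most $3^kk^{2q}$ such shapes. Each has expected count at most $C^kn^{1-q}$. Summing over $q\ge1$ gives $\mathbb EN_k^{\rm cyc}\le n^{o(1)}$. The same encoding shows that there are at most $2^k$ tree shapes.

**Means.** A tree shape has $v=\ell+J+1$ nodes and $n^v(1-O(k^2/n))$ injective placements. Each spine edge contributes a factor $p_{ij}$, and each other edge contributes $\rho p_{ij}$. Averaging the activities gives $\prod_u\mu_{\deg u}$. Averaging the types off the spine, from the leaves inward, gives 1. The types on the spine give $e^{(\ell)}_{ab}$. Since $c^{\ell+J}\rho^J=c^k\varepsilon^J$,

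$$\big|\mathbb EN_{ab}(S)-nc^kw(S)e^{(\ell)}_{ab}\big|\le n^{o(1)} .$$

**Variances.** Placements on disjoint node sets are independent. Two overlapping placements define a bijection $f$ from a nonempty set $\mathcal U$ of nodes of $S$ onto another such set, recording which nodes coincide. Let $\mathcal F$ be the set of edges inside $\mathcal U$ that $f$ maps to edges. Let $q\ge1$ be the number of components of the forest $(\mathcal U,\mathcal F)$, so that $|\mathcal F|=|\mathcal U|-q$.

The two placements use $2v-|\mathcal U|$ nodes and require $2(v-1)-|\mathcal F|$ distinct linked pairs. All pairs of placements with a given $f$ therefore contribute at most $C^kn^{2-q}$ to the variance.

To count the maps $f$, first choose $\mathcal U$, $\mathcal F$ and $f(\mathcal F)$, in at most $8^{k+1}$ ways. Root $S$ at its first node, and root each component at its node nearest to that one. Choose the images of the $q$ roots, in at most $(k+1)^q$ ways.

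Now proceed downward. The children of $u$ in $\mathcal F$ must map onto the remaining neighbors of $f(u)$ in $f(\mathcal F)$. If $u$ has $b_u$ children off the spine in $S$, this leaves at most $(b_u+1)!$ choices. Because $\sum_ub_u=J\le k/2$ and $k\le\log n$ for large $n$,

$$\prod_u(b_u+1)!\le2^JJ!\le2^kk^{k/2}\le n^{\alpha/2+o(1)} .$$

Summing over $q\ge1$ gives $\operatorname{Var}N_{ab}(S)\le n^{1+\alpha/2+o(1)}$. Cauchy–Schwarz and a sum over tree shapes and groups prove the lemma. ∎

For a fixed tree, the same argument gives variance $O(n)$. This remains true when the groups of all its nodes are prescribed, and for copies in the undirected network $U$.

### A.2 Sharpness of the Error Exponent

Take $\rho>0$, $W\equiv1$ and two equally likely groups. The group labels $\sigma_i=\pm1$ are then independent fair signs, independent of the network. Let $k$ be the largest even integer not exceeding $K_n$. Let $A^{(k)}_{ij}$ count the paths of length $k$ from $i$ to $j$, let $N=\sum_{i,j}A^{(k)}_{ij}$, and put

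$$M=\frac1N\sum_{i,j}A^{(k)}_{ij}\sigma_i\sigma_j.$$

If $\bar\sigma$ and $\bar\sigma'$ are the mean signs at the two ends of a path, then $r_n^{(k)}=(M-\bar\sigma\bar\sigma')/(1-\bar\sigma\bar\sigma')$. By Lemma 1, whp $N=n^{1+o(1)}$ and $|\bar\sigma|,|\bar\sigma'|\le n^{-(2-\alpha)/4+o(1)}$. Hence, whp,

$$|r_n^{(k)}-M|\le n^{-(2-\alpha)/2+o(1)} . \tag{6}$$

Consider the star shape that steps from a leaf to the center, makes $J=k/2-1$ round trips to new leaves, and ends at another new leaf. By Lemma 1, whp there are $n^{1+o(1)}$ paths of this shape. Permuting the round trips shows that the number with any given ends is a multiple of $J!=n^{\alpha/2+o(1)}$. Therefore, whp,

$$\operatorname{Var}(M\mid A)\ge \frac1{N^2}\sum_{i\ne j}\big(A^{(k)}_{ij}\big)^2\ge\frac{J!\,n^{1+o(1)}}{N^2}=n^{-(2-\alpha)/2+o(1)} .$$

Given $A$, the variable $Y=M-r^{(k)}$ is a polynomial of degree at most two in independent signs. Bonami's inequality states that such a polynomial satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ (O'Donnell, 2014, Chapter 9). By the Paley–Zygmund inequality, $Y^2\ge\frac12\operatorname{Var}(M\mid A)$ with conditional probability at least $1/324$. Together with (6), this shows that for every $\eta>0$,

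$$\liminf_{n\to\infty}\ \mathbb P\Big(|r_n^{(k)}-r^{(k)}|>n^{-(2-\alpha)/4-\eta}\Big)\ge\frac1{324}.\qquad∎$$
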